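# Near Optimal Coflow Scheduling in Networks by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A coflow is a group of data transfers that finishes when its last transfer does. In coflow scheduling in networks, divisible transfers with release times share the edges of a capacitated graph over discrete time slots, and the objective is the total weighted completion time of the coflows. Chowdhury, Khuller, Purohit, Yang and You (SPAA 2019) gave a randomized 2-approximation for the single path and free path models when the time horizon is polynomial, and a $(2+\epsilon)$-approximation in general.

We give a shorter proof of both results, with a deterministic algorithm. In slot $t$ it transmits the average of the first $t$ slots of an LP solution, with weights $1,2,\dots,t$. Bhangale and Zhang recently used these weights for min latency set cover. In a network the average is already a feasible schedule, and one telescoping sum shows that every coflow finishes before twice its LP completion time. As a supplement, we use the ellipsoid method to remove the $\epsilon$ for general horizons.

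## 1 Introduction

Distributed computations alternate between local work and the exchange of data, and a new stage often cannot start until every transfer of the previous stage has arrived. Chowdhury and Stoica [7] called such a group of transfers a *coflow*. When several applications share a network, the scheduler must divide the bandwidth so that whole coflows finish early.

Inside one datacenter, the network is usually treated as a single switch. Traffic between datacenters is better described by a general graph with edge capacities. In the *single path model* of Jahanjou, Kantor and Rajaraman [12], each transfer comes with a fixed route. In the *free path model* of You and Chowdhury [17], the scheduler chooses the routes and may use several at once. This paper gives a short proof that both models admit a 2-approximation.

### 1.1 Related Work

In the switch model each slot carries a matching. Approximation ratios of 4 without release times and 5 with them [1] were improved by Rohwedder and Schnaars [15], and then to 2.77 and 3.17 by Cherniavskii et al. [5].

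For general graphs, Jahanjou et al. [12] obtained ratio 17.6 in the single path model. Chowdhury et al. [6, Theorems 4.4 and 4.5] obtained ratio 2 in both models for polynomial horizons, and $2+\epsilon$ otherwise. These are the theorems we reprove. A separate theorem of [6], which we do not revisit, shows that ratio $2-\epsilon$ is NP-hard.

The algorithm of [6] slows an LP schedule down by a random factor $1/\lambda$, where $\lambda$ has density $2\lambda$ on $(0,1)$. This *stretching* goes back to Schulz and Skutella [16] and Queyranne and Sviridenko [14]. Im et al. [11] use it for matroid coflows, where it can also be derandomized (see [15]). Lindermayr, Liu and Megow [13] use it to get ratio $2+\epsilon$ for arbitrary packing constraints. All earlier proofs of the network result that we know of rely on stretching.

The closest work in technique concerns a different problem. Bansal, Batra, Farhadi and Tetali [2] approach min sum set cover problems by applying a linear map, called a *kernel*, to a time-indexed LP solution and then rounding randomly. For min latency set cover, Bhangale and Zhang [3, Section 3] use exactly the kernel that we use, and Lemma 4.2 below is in substance their estimate. They evaluate the same telescoping sum and then solve an auxiliary extremal problem. We replace that last step by a single inequality.

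### 1.2 Our Contributions

Our main observation is that in a network this kernel is the entire algorithm. It takes convex combinations of past slots, so its output respects capacities, flow conservation and release times, and needs no rounding. This simplifies the proof in [6] in three ways.

* **The LP is smaller.** The proof in [6] has variables for the joint progress of each coflow at each time. We treat each flow separately and constrain only its mean transmission time.
* **The analysis is one finite sum.** The proof in [6] fits a randomly stretched schedule back into slots, interpolates the progress curves to continuous time, inverts them, and integrates over the stretch factor. None of these steps is needed here. Our bound holds for every coflow in one schedule, rather than in expectation.
* **Long horizons need no second analysis.** For ratio $2+\epsilon$, the appendix of [6] redoes each estimate on geometric intervals. We apply our lemmas unchanged.

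The only outside fact used for these results is that linear programs can be solved in polynomial time. Combining the same estimate with the ellipsoid method also gives ratio exactly 2 for arbitrary horizons. That supplement is not needed for the theorems of [6].

### 1.3 Paper Organization

Section 2 defines the problem and Section 3 gives the linear program. Section 4 contains the algorithm and its analysis, and Section 5 concludes. Appendix A treats super-polynomial horizons, and Appendix B removes the $\epsilon$.

## 2 Model and Problem Definition

The network is a directed graph $G=(V,E)$ with capacities $c(e)>0$. There are $n$ coflows $F_1,\dots,F_n$, each a nonempty set of flows, with weights $w_j>0$. A flow $f$ has a source $s_f$, a destination $d_f\ne s_f$ reachable from $s_f$, a demand $\sigma_f>0$, and an integer release time $r_f\ge0$. All data are rational.

Time is divided into slots $t=1,2,\dots$, and flow $f$ may use the slots $t>r_f$. A *transmission* $x$ describes one slot. It specifies the fraction $x_f\ge0$ of each demand that is delivered, and its routing. It may put at most $c(e)$ units of data on each edge $e$.

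* In the **single path model**, flow $f$ must follow a given simple path $p_f$.
* In the **free path model**, any multicommodity flow is allowed.

Let $P_t$ be the set of transmissions allowed in slot $t$. A *schedule* is a sequence $x(1),x(2),\dots$ with $x(t)\in P_t$. The completion time of $F_j$ is the least integer $C$ such that $\sum_{t\le C}x_f(t)\ge1$ for all $f\in F_j$. Anything sent beyond a flow's demand can be discarded, since scaling one flow down violates no constraint.

We minimize the weighted sum of completion times. We write $C_j(opt)$ for the completion times in an optimal schedule, and $\mathrm{OPT}=\sum_jw_jC_j(opt)$.

## 3 Linear Programming Relaxation

Let the *horizon* $T$ be an integer such that some optimal schedule ends by slot $T$. With $c_{\min}=\min_e c(e)$, one can always take
$$T=\max_f r_f+\Big\lceil \sum_f\sigma_f/c_{\min}\Big\rceil .$$
Indeed, any $c_{\min}$ units of released data fit into one slot. By moving data earlier, we may therefore assume that each slot after the last release time delivers at least $c_{\min}$ units or all the data that remains.

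Thus $T$ is polynomial when the release times and the demands, measured in units of $c_{\min}$, are polynomially sized. As in [6], we treat polynomial $T$ first.

We use the following relaxation, which is of the classical mean busy time type (see [8]).

$$\text{Minimize}\quad\sum_j w_jC_j\quad\text{subject to}$$
$$\sum_{\ell=1}^T x_f(\ell)=1\qquad\text{for all flows } f,\tag{1}$$
$$\sum_{\ell=1}^T \ell\,x_f(\ell)\le C_j\qquad\text{for all } j \text{ and } f\in F_j,\tag{2}$$
$$x(\ell)\in P_\ell\qquad\text{for }\ell=1,\dots,T.\tag{3}$$

**Proposition 3.1.** *A schedule that ends by slot $T$, with any surplus discarded, satisfies (1)–(3) when the $C_j$ are its completion times. Hence the LP optimum is at most $\mathrm{OPT}$.*

*Proof.* Constraints (1) and (3) hold by definition. The left side of (2) is a weighted average of the slots used by $f$, and each of these is at most $C_j$. ∎

### 3.1 Model-specific Constraints

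In both models, $P_t$ consists of nonnegative vectors in which all coordinates of the flows with $r_f\ge t$ are zero. In the single path model, the remaining constraints are
$$\sum_{f:\,e\in p_f}\sigma_fx_f\le c(e)\qquad(e\in E).$$

In the free path model, a transmission also has a coordinate $x_{f,e}$ for the fraction of $f$ sent over $e$. For each $f$, the vector $(x_{f,e})_{e\in E}$ must be an $s_f$–$d_f$ flow of value $x_f$, and
$$\sum_f\sigma_fx_{f,e}\le c(e)\qquad(e\in E).$$

All these constraints are linear, and a released flow stays released. So in both models
$$\text{every }P_t\text{ is convex, and }\ 0\in P_1\subseteq P_2\subseteq\cdots.\tag{4}$$

## 4 Approximation Algorithms

An LP solution is a schedule, but it may postpone a small part of a flow for a long time. If $x_f(1)=3/4$ and $x_f(9)=1/4$, then the left side of (2) is 3, although the flow finishes at time 9. The remedy is to keep repeating earlier transmissions at a decreasing rate. In this example, the algorithm below sends the missing quarter in slot 2.

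### 4.1 Average Algorithm

1. Compute an optimal LP solution $(x,C)$, and put $x(\ell)=0$ for $\ell>T$.
2. In slot $t=1,2,\dots$, until all flows are complete, use the transmission
$$y(t)=\frac{1\cdot x(1)+2\cdot x(2)+\dots+t\cdot x(t)}{1+2+\dots+t}=\sum_{\ell=1}^t\frac{2\ell}{t(t+1)}\,x(\ell).\tag{5}$$

The weights are related to stretching, although the proof does not use this. In continuous time, the mean of the stretched schedules of [6] is $\int_0^1 2\lambda\,x(\lambda t)\,d\lambda=\frac{2}{t^2}\int_0^t\ell\,x(\ell)\,d\ell$, and (5) is its discrete analogue. We average the schedules, where [6] averages their costs.

### 4.2 Analysis

The two lemmas hold for every feasible LP solution $(x,C)$, with $y$ defined by (5) for all $t\ge1$.

**Lemma 4.1.** *The sequence $y$ is a schedule.*

*Proof.* The vector $y(t)$ is a convex combination of $x(1),\dots,x(t)$. By (4), these all lie in the convex set $P_t$. ∎

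**Lemma 4.2.** *For every $f\in F_j$ and every integer $D\ge1$,*
$$\sum_{t<D}y_f(t)\ \ge\ 2-\frac{2C_j}{D}.$$

*Proof.* Since $\sum_{t=\ell}^{D-1}\frac1{t(t+1)}=\frac1\ell-\frac1D$, summing (5) gives
$$\sum_{t<D}y(t)=2\sum_{\ell<D}\Big(1-\frac\ell D\Big)x(\ell).\tag{6}$$
For $\ell\ge D$ the coefficient $1-\ell/D$ is nonpositive. Adding those terms and using (1) and (2), we get
$$\sum_{t<D}y_f(t)\ \ge\ 2\sum_{\ell=1}^{T}\Big(1-\frac\ell D\Big)x_f(\ell)\ \ge\ 2-\frac{2C_j}D.\qquad∎$$

**Theorem 4.3.** *In both the single path and free path models, Average is a deterministic 2-approximation algorithm with running time polynomial in the input size and $T$. In particular, it runs in polynomial time when release times and demands are polynomially sized in the sense of Section 3.*

*Proof.* For $D=\lceil2C_j\rceil$, the bound in Lemma 4.2 is at least 1. So the schedule $y$ completes $F_j$ by slot
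$$\lceil 2C_j\rceil-1<2C_j.\tag{7}$$
By Proposition 3.1, its cost is at most $2\sum_jw_jC_j\le2\,\mathrm{OPT}$. The LP has size polynomial in the input size and $T$. An optimal solution has $C_j\le T$, so fewer than $2T$ slots of $y$ are computed. ∎

When $T$ is super-polynomial, we output a schedule as a list of intervals of slots, with one transmission repeated throughout each interval. Appendix A deduces the following theorem from (7).

**Theorem 4.4.** *For every $\epsilon>0$, both models have a deterministic $(2+\epsilon)$-approximation algorithm for arbitrary release times and demands, with running time polynomial in the input size and $1/\epsilon$.*

## 5 Conclusion

The factor 2 for coflows in networks follows from convexity and one telescoping sum. The bound (7) can be attained: for one flow of integer demand $p$ on an edge of capacity 1, the LP gives $C_1=(p+1)/2$, and no schedule finishes before slot $p=\lceil2C_1\rceil-1$.

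The argument needs divisible transmissions, so it does not by itself give a schedule of matchings in the switch model. We have not studied how Average performs in practice.

## A Generalization to Super-polynomial Time Span

We group the slots geometrically, as in [10, 6]. Assume $\epsilon\le1$ and let $\delta=1/\lceil5/\epsilon\rceil$. Cut the time axis into *blocks* after slot $T$, after each slot $r_f$, and after each slot $\lfloor(1+\delta)^i\rfloor$ for $i=0,1,\dots$. The set $P_t$ is constant on each block, and the block containing slot $t$ ends by time $(1+\delta)t$. If there are $N$ flows, only $O(N+\delta^{-1}\log 2T)$ blocks meet $[1,2T]$.

To *flatten* a schedule, replace each transmission by the mean of the transmissions in its block.

**Lemma A.1.** *Flattening yields a schedule, and increases each completion time by a factor of at most $1+\delta$.*

*Proof.* The mean is feasible because $P_t$ is convex and constant on the block. The amount delivered in each block is unchanged, so each coflow finishes in the same block as before. ∎

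*Proof of Theorem 4.4.* Solve the LP with the added requirement that $x$ is constant on each block. This needs one transmission per block $B$, with coefficient $|B|$ in (1) and $\sum_{\ell\in B}\ell$ in (2), so the program has polynomial size. A flattened optimal schedule still ends by $T$. By Proposition 3.1 and Lemma A.1, the value of the program is at most $(1+\delta)\mathrm{OPT}$.

Define $y$ by (5) and output its flattening. By (7) and Lemma A.1, the cost is at most
$$2(1+\delta)^2\,\mathrm{OPT}\le(2+\epsilon)\,\mathrm{OPT}.$$

To compute the output, we need only the sum of $y$ over each block that meets $[1,2T]$. This is the difference of two values of (6). Since $x$ is constant on blocks, the right side of (6) is evaluated by summing one arithmetic progression per block. ∎

## B Removing the $\epsilon$

Nothing above depends on this appendix. We combine Lemma 4.2 with the round-or-cut method [4], testing deadlines by a block LP like the one in [15]. Write $C(opt)$ for the vector of completion times of a fixed optimal schedule that ends by $T$.

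**Lemma B.1.** *Given $z\in\mathbb Q^n$, one can find in polynomial time either*

* *(a) a schedule in which each $F_j$ has completion time less than $2z_j$, or*
* *(b) a vector $g\ge0$ with $g\cdot z<g\cdot C(opt)$.*

*Proof.* Let $D_j=\max\{1,\lceil2z_j\rceil\}$. Over all schedules $y$, maximize $\theta$ subject to
$$\theta\le\sum_{t<D_j}y_f(t)\qquad\text{for all }j\text{ and }f\in F_j.\tag{8}$$
Cut time after each slot $r_f$ and each slot $D_j-1$. Flattening on these blocks preserves feasibility and the sums in (8). So this problem is a linear program of polynomial size, and it is feasible and bounded. Let $\theta^*$ be its optimum.

If $\theta^*\ge1$, each $F_j$ finishes by slot $D_j-1$. This forces $D_j\ge2$, so $D_j-1<2z_j$ and we have (a).

Otherwise, take optimal dual multipliers $\alpha_f\ge0$ for (8). They sum to 1, and every schedule $y$ satisfies
$$\sum_j\sum_{f\in F_j}\alpha_f\sum_{t<D_j}y_f(t)\le\theta^*<1.$$
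Put $g_j=\sum_{f\in F_j}\alpha_f/D_j$, and let $y$ be obtained by applying (5) to the optimal schedule. By Proposition 3.1 and Lemma 4.2, the left side is at least $2-2\,g\cdot C(opt)$. Hence $g\cdot C(opt)>1/2$. Since $z_j\le D_j/2$, we also have $g\cdot z\le1/2$, which gives (b). ∎

We use the central-cut ellipsoid method [9, Theorem 3.2.1] in the following form. The method is given rationals $R,v>0$ and an oracle that answers each query $z\in\mathbb Q^n$ with a nonzero rational vector $h$. It stops in oracle-polynomial time. At that point, the set of $u$ with $\|u\|\le R$ that satisfy $h\cdot u\le h\cdot z$ for all query–answer pairs $(z,h)$ has volume at most $v$.

**Theorem B.2.** *Both models have a deterministic polynomial-time 2-approximation algorithm for arbitrary release times and demands encoded in binary. The schedule is output as a list of intervals.*

*Proof.* Scale the weights to integers and let $W=\sum_jw_j$. Consider the cube
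$$K=C(opt)+\Big[0,\frac1{2W}\Big]^n.$$
Run the ellipsoid method with $R=n(T+1)$ and $v=\frac12(2W)^{-n}$, and apply Lemma B.1 to each query $z$. In case (a), record the schedule and answer $h=w$. In case (b), answer $h=-g$. Return the cheapest recorded schedule.

The cube $K$ lies in the ball of radius $R$ and has volume greater than $v$. So $h\cdot u>h\cdot z$ for some $u\in K$ and some query–answer pair $(z,h)$. This pair cannot come from case (b), since there $g\cdot u\ge g\cdot C(opt)>g\cdot z$. It therefore comes from case (a), and the schedule recorded for it costs less than
$$2\,w\cdot z<2\,w\cdot u\le2\,\mathrm{OPT}+1.$$
This cost and $\mathrm{OPT}$ are integers, so the cost is at most $2\,\mathrm{OPT}$. ∎
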